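# In-Distribution Guidance: A Square-Root Law for Inpainting with Learned Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion and rectified flow models are trained on Gaussian noise alone, yet they are routinely used to fill in missing pixels or Fourier coefficients. Existing recovery guarantees for this practice need the score to be correct on inputs that training never sees. We determine what can be guaranteed when the score is accurate only in $L^2$. Suppose that the prior has at most $e^k$ atoms in $[-1,1]^n$ and that each coordinate is observed with a small probability $q$. Among algorithms making $e^{o(k)}$ score queries, the minimax squared error is $(1+o(1))\min\{n,\,4k/(\pi q^2)\}$, whereas knowing the prior gives $O(k/q)$. For incoherent priors of metric entropy $k$, we show that $\widetilde\Theta(\sqrt{kn})$ coordinates are necessary and sufficient for recovery. The upper bound comes from In-Distribution Guidance (IDG), a Jacobian-free sampler whose entire trajectory is close in total variation to a training trajectory. Finally, for any pixelwise corruption of a finite alphabet, we show that the exact threshold is set by the smallest Gaussian noise level that the corruption can simulate.

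## 1 Introduction

Score-based generative models are widely used as priors for inverse problems, because one network can serve many measurement operators without retraining (Kadkhodaie & Simoncelli, 2021; Chung et al., 2023). Bansal & Scott (2026) give a geometric explanation. The score acts as an implicit projection onto the data manifold. A Jacobian-free fidelity force can therefore steer the iterate while the score contracts it toward the manifold, from coarse to fine noise levels.

Their analysis uses the exact score. Score matching controls the error only on average over clean signals plus Gaussian noise, and a fidelity force that acts on a few coordinates creates inputs of a very different kind. This leads to a question that, to our knowledge, has been open: *how many random pixels or Fourier coefficients does an efficient algorithm need, for a general prior, when the score is accurate only in $L^2$?* Two lines of work come closest.

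**Projection-Based Recovery:** Given an exact projection, a restricted isometry property (RIP) guarantees recovery (Shah & Hegde, 2018). Leong & Traonmilin (2025) extend this to the exact scores of uniform distributions on convex sets and of low-rank Gaussian mixtures. The score must be correct wherever the iterates go.

**Posterior Sampling:** Sampling the posterior is nearly optimal for every prior under Gaussian measurements (Jalal et al., 2021), but it is intractable for a worst-case mask (Gupta et al., 2024). For randomly subsampled bases, Lee, Xu & Chi (2026) obtain polynomial time with a near-optimal number of measurements when the prior is Bernoulli–Gaussian.

Both lines suggest that the number of measurements should be proportional to the complexity $k$ of the prior. We show that, with a learned score, it is the geometric mean of $k$ and the ambient dimension $n$.

- **An In-Distribution Sampler:** We use a combination of a score projection and a Jacobian-free force, and randomize the force so that the network only receives inputs like those it was trained on. This recovers incoherent signals from $\widetilde O(\sqrt{kn})$ coordinates with logarithmically many queries (Theorem 3.3).

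- **A Matching Lower Bound:** Below $\sqrt{4kn/\pi}$ coordinates, exponentially many queries to an exponentially accurate score can be useless. This happens for priors on which $8k$ coordinates and one exact query suffice. It also gives the minimax risk with its exact constant (Theorem 4.2).

- **An Exact Threshold for Other Corruptions:** In the worst case over priors, nothing improves on converting a pixelwise corruption into Gaussian noise and denoising once (Theorem 5.1).

IDG needs no training or backpropagation. The lower bounds concern black-box use of the score under the standard accuracy assumption. They do not assert that a particular trained network behaves adversarially.

## 2 Preliminaries and Notation

**Scores and Denoisers.** The signal is $X\sim\mu$, where $\mu$ is a prior on $[-1,1]^n$. Let $Z\sim\mathcal N(0,I)$, and let $p_\tau$ be the density of $X+\tau Z$. By Tweedie's formula, the score is equivalent to the denoiser
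$$D(y,\tau)=\mathbb E[X\mid X+\tau Z=y]=y+\tau^2\nabla\log p_\tau(y).$$
A rectified flow at time $t$ gives the same object, after rescaling, with $\tau=t/(1-t)$. A learned denoiser $\hat D$ is *$\varepsilon$-accurate* if
$$\mathbb E\|\hat D(X+\tau Z,\tau)-D(X+\tau Z,\tau)\|^2\le\varepsilon^2\tau^2\qquad\text{for all }\tau>0.$$
Equivalently, its excess noise-prediction loss is at most $\varepsilon^2$ at every level.

**Measurements.** Coordinate $i$ belongs to the mask $\Omega$ with probability $q_i$, independently of $X$ and of the other coordinates. Unless stated otherwise, $q_i=q$. We observe $\Omega$ and $(X_i)_{i\in\Omega}$. Gaussian noise is rotation invariant, so the coordinates may refer to any orthonormal basis, including a real Fourier basis.

**Algorithms.** An algorithm knows the problem parameters and the observation. It accesses $\mu$ only by evaluating $\hat D$ at adaptively chosen pairs $(y,\tau)$. Its *risk* is $\mathbb E\|\hat X-X\|^2$.

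We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_\tau$ for the centered Gaussian density of scale $\tau$. The notation $a\ll b$ means $a/b\to0$ as $n\to\infty$.

## 3 Algorithmic Framework: In-Distribution Guidance

### 3.1 The Guided Update

Fix precisions $0=\lambda_0<\lambda_1<\dots<\lambda_L$, and put $h_j=\lambda_j-\lambda_{j-1}$ and $\tau_j=\lambda_j^{-1/2}$. Starting from $y_0=\hat x_0=0$, iterate
$$y_j=\frac{\lambda_{j-1}y_{j-1}+h_j\hat x_{j-1}+\sqrt{h_j}\,\xi_j}{\lambda_j},\qquad \hat x_j=\hat D(y_j,\tau_j).\tag{1}$$
With $\xi_j\sim\mathcal N(0,I)$, this is an unconditional diffusion sampler in stochastic localization form (Montanari, 2023). Define the scaled residual
$$\theta_j=\sqrt{h_j}\,(X-\hat x_{j-1}).$$
If instead $\xi_j\sim\mathcal N(\theta_j,I)$, the estimates cancel in (1), and $y_j\sim\mathcal N(X,\tau_j^2I)$ given $X$. We call this the *ideal trajectory*. All of its queries have the training distribution, but generating it requires all of $X$.

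IDG leaves the missing coordinates unguided and lets the observed ones compensate. Set $r_{0,i}=1-q_i$. Given the past, draw the coordinates of $\xi_j$ independently, with densities
$$\xi_{j,i}\ \sim\ \begin{cases}\varphi(\xi), & i\notin\Omega,\\[2pt] \propto\big[\varphi(\xi-\theta_{j,i})-r_{j-1,i}\,\varphi(\xi)\big]_+, & i\in\Omega,\end{cases}\qquad\quad r_{j,i}=r_{j-1,i}\,\frac{\varphi(\xi_{j,i})}{\varphi(\xi_{j,i}-\theta_{j,i})}.\tag{2}$$
The output is $\hat x_L$. The algorithm needs $\theta_{j,i}$ and $r_{j,i}$ only for $i\in\Omega$, where they are known. Each density in (2) is one-dimensional and has an explicit distribution function.

Without the positive part, the second density would have mean $\theta_{j,i}/(1-r_{j-1,i})$. Thus (2) is a fidelity force along $X_i-\hat x_{j-1,i}$, with a gain that starts at $1/q_i$ and adapts to the trajectory. The sampling rate it requires depends on the accumulated error
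$$V_i=\sum_{j=1}^L h_j\,(X_i-\hat x_{j-1,i})^2 .$$

**Proposition 3.1 (Trajectory Matching).** *Let $X$ have any law on $\mathbb R^n$, and let $\hat D$ be any measurable map. Let $\delta\in(0,1/3]$ and $v_1,\dots,v_n>0$, and suppose that*
$$q_i\ge\min\big\{1,\ 2\sqrt{v_i\log(n/\delta)}\big\}\quad\text{for all }i.$$
*Then the laws of $(X,y_1,\dots,y_L)$ under IDG and under the ideal trajectory have total variation distance at most*
$$\delta+\mathbb P_{\rm ideal}(V_i>v_i\text{ for some }i).$$

The bound refers only to how the network removes Gaussian noise, so it can be estimated on held-out data. It prescribes sampling each coordinate in proportion to the square root of its accumulated error. We next control that error for low-dimensional priors.

**Assumption 3.2 (Entropy and Incoherence).** For some $k\ge1$, $\kappa\ge1$ and $0<\rho\le\sqrt n$, the support $\mathcal M$ of $\mu$ satisfies:

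(a) $\mathcal M$ is covered by at most $e^k$ Euclidean balls of radius $\rho$.

(b) $\|x-x'\|_\infty\le\kappa\,(\|x-x'\|+\rho)/\sqrt n$ for all $x,x'\in\mathcal M$.

**Theorem 3.3 (Recovery with a Learned Score).** *Suppose that Assumption 3.2 holds, and let $\delta\in(0,1/3]$. Set*
$$L=1+\lceil\log_2(n/\rho^2)\rceil,\qquad K=k+\log(L/\delta),\qquad \lambda_j=2^{j-L}K/\rho^2\quad(1\le j\le L).$$
*If $\hat D$ is $\varepsilon$-accurate with $\varepsilon^2\le\delta K/n$, and*
$$qn\ \ge\ 32\,\kappa\sqrt{nKL\log(n/\delta)},$$
*then IDG makes $L$ queries and achieves $\|\hat x_L-X\|\le11\rho$ with probability at least $1-5\delta$.*

**Remark 3.4 (Dropping Incoherence).** Suppose that we sample the coordinates of $HSX$. Here $S$ is a diagonal matrix of random signs, and $H$ is an orthogonal matrix with entries $O(n^{-1/2})$. Then (b) is unnecessary: the theorem holds with $\kappa=O(\sqrt{\log(nL/\delta)})$ and failure probability $6\delta$ (Appendix D).

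## 4 From Guidance to Lower Bounds

The square root in Theorem 3.3 cannot be avoided by any other use of the score.

**Proposition 4.1 (Hard Priors).** *Fix $\eta\in(0,1)$. Let $\log n\ll k\ll d\le n$ and*
$$q\le(1-\eta)\sqrt{4k/(\pi d)}.$$
*There are $c=c(\eta)>0$ and, for large $n$, a random pair $(\mu,\hat D)$ with the following properties.*

1. ***Structure:** $\mu$ is uniform on $\lfloor e^k\rfloor$ points of $\{\pm1\}^d\times\{0\}^{n-d}$, any two of which differ in at least $d/4$ coordinates. The denoiser $\hat D$ is $e^{-ck}$-accurate.*
2. ***Learned score:** Every algorithm with at most $e^{ck}$ queries has average risk at least $(1-q)d-o(1)$.*
3. ***Exact score:** If $qd\ge8k$, one query to $D$ recovers $X$ with probability at least $1-e^{-k}$.*

The value $(1-q)d$ is the risk of filling the missing entries with zeros. These priors satisfy Assumption 3.2 with $\rho=1$ and $\kappa=2\sqrt{n/d}$, and the threshold in the proposition is $qn=\kappa\sqrt{kn/\pi}$. For constant $\delta$, Theorem 3.3 is therefore optimal in $k$, $n$ and $\kappa$ up to a factor $O(\log n)$.

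For the squared error over all priors with few atoms, we obtain the exact constant, with no incoherence assumption. Let $\mathcal R$ be the minimax risk of algorithms with at most $Q$ queries. The maximum is over priors on $[-1,1]^n$ with at most $e^k$ atoms and over their $\varepsilon$-accurate denoisers.

**Theorem 4.2 (Square-Root Law).** *Let $\log n\ll k\ll n$ and $q\to0$. If $1\le Q\le e^{o(k)}$ and $e^{-o(k)}\le\varepsilon\le1$, then*
$$\mathcal R=(1+o(1))\min\Big\{n,\ \frac{4k}{\pi q^2}\Big\},$$
*and a single query attains this risk. An estimator that knows $\mu$ can achieve risk at most $4(k+1)/q$.*

One might hope to replace the coordinatewise hypothesis of Section 3 by the RIP, as in the exact-score theory. This fails even if 99% of the coordinates are observed.

**Proposition 4.3 (The RIP Does Not Suffice).** *Fix $q\in(0,1)$. There are $c>0$ and, for large $n$, a random prior with at most $e^{\sqrt n}$ atoms and an $e^{-cn^{1/4}}$-accurate denoiser, such that the following hold. With probability $1-o(1)$,*
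$$q^{-1}\sum_{i\in\Omega}(x_i-x_i')^2=(1+o(1))\|x-x'\|^2$$
*uniformly over pairs of atoms. Yet no algorithm with at most $e^{cn^{1/4}}$ queries improves on the average risk of zero filling by more than $o(1)$.*

## 5 Connection to Blackwell's Order

Masking is one of many pixelwise corruptions. Let $\mathcal A\subset[-1,1]$ be a finite alphabet with at least two points, and let $A$ be uniform on it. Let $W$ be a channel from $\mathcal A$ to a standard Borel space, applied independently to each coordinate of $X\in\mathcal A^n$.

Following Blackwell (1953), say that $W$ *simulates* level $\tau$ if a single randomized map turns $W(a)$ into $\mathcal N(a,\tau^2)$ for every $a\in\mathcal A$. Let $\tau_W$ be the infimum of these levels, with $\inf\emptyset=\infty$, and assume that $\tau_W>0$. The mutual information $I(\tau)=I(A;A+\tau Z_1)$ is continuous and strictly decreasing, with $I(\infty)=0$. The *random prior of rate $R>0$* is uniform on $\lfloor e^{nR}\rfloor$ independent uniform words of $\mathcal A^n$.

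**Theorem 5.1 (Exact Threshold for Zero-Shot Restoration).**

1. ***Achievability:** For every $\tau>\tau_W$, every prior and every denoiser, one query attains the risk of that denoiser at level $\tau$. For the random prior of rate $R<I(\tau_W)$, one query to any $o(1)$-accurate denoiser recovers $X$ with probability $1-o(1)$.*
2. ***Converse:** If $R>I(\tau_W)$, there are $c>0$ and a denoiser for the random prior that is $e^{-cn}$-accurate with probability at least $1-e^{-cn}$ for large $n$. With this denoiser, every algorithm making at most $e^{cn}$ queries has average risk at least $n\,\mathbb E\operatorname{Var}(A\mid W(A))-o(1)$.*

The last quantity is the risk of estimating each pixel separately. For any $\tau<\tau_W$, we may choose $R$ between $I(\tau_W)$ and $I(\tau)$. The resulting denoiser removes Gaussian noise of level $\tau$ exactly, after rounding, and is of no help against $W$. When the prior is known, the threshold is instead Shannon's $I(A;W(A))$.

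For masking with $\mathcal A=\{\pm1\}$, we have $2\Phi(1/\tau_W)-1=q$ (Appendix F). For small $q$, the threshold thus falls from $q\log2$ to about $\pi q^2/4$.

## References

- V. Bansal and J. G. Scott. Score-guided proximal projection: a unified geometric framework for rectified flow editing. arXiv:2603.05761, 2026.
- A. Berk, S. Brugiapaglia, B. Joshi, Y. Plan, M. Scott and Ö. Yilmaz. A coherence parameter characterizing generative compressed sensing with Fourier measurements. *IEEE J. Sel. Areas Inf. Theory*, 2022.
- R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
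- J. Bruna and J. Han. Provable posterior sampling with denoising oracles via tilted transport. *NeurIPS*, 2024.
- H. Chung, J. Kim, M. McCann, M. Klasky and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- A. Jalal, S. Karmalkar, A. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.
- Z. Kadkhodaie and E. Simoncelli. Stochastic solutions for linear inverse problems using the prior implicit in a denoiser. *NeurIPS*, 2021.
- A. Kharitenko, Z. Shen, R. De Santi, N. He and F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357, 2025.
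- I. Lee, X. Xu and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
- O. Leong and Y. Traonmilin. A recovery theory for diffusion priors: deterministic analysis of the implicit prior algorithm. arXiv:2509.20511, 2025.
- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
- C. Metzler, A. Maleki and R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.
- C. Millard, A. Hess, B. Mailhé and J. Tanner. Approximate message passing with a colored aliasing model for variable density Fourier sampled images. *IEEE Open J. Signal Process.*, 2020.
- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- S. Pesme, G. Meanti, M. Arbel and J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. *NeurIPS*, 2025.
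- V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. *ICASSP*, 2018.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. Preprint, 2026.

## A Related Works

**Scores as Projections.** Like Bansal & Scott (2026), we use an annealed iteration in which the score supplies the projection and the fidelity force needs no Jacobian. They study a fully observed reference and do not consider measurement complexity or score error. Kharitenko et al. (2025) prove uniform convergence of the denoiser to the projection near a manifold. Pesme et al. (2025) allow score errors that are uniformly bounded along the iterates. Proposition 4.3 shows that RIP guarantees like those of Leong & Traonmilin (2025) cannot extend to general priors under $L^2$ accuracy.

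**Generative Compressed Sensing.** Assumption 3.2(b) is a version of the coherence condition of Berk et al. (2022). Lemma B.1 adapts the two-ball argument of Jalal et al. (2021). Proposition 4.1 shows that the near-linear measurement count of Lee, Xu & Chi (2026) has no black-box extension to general priors with learned scores.

**Keeping the Denoiser's Input Gaussian.** For Gaussian measurement matrices, approximate message passing does this asymptotically (Metzler et al., 2016; Berthier et al., 2020). For Fourier sampling, Millard et al. (2020) give empirical evidence of a colored Gaussian state evolution. Converting one observation model into another by truncating a signed kernel is a known tool in average-case reductions (Ma & Wu, 2015; Brennan et al., 2018; Lou et al., 2024). The new ingredient in (2) is the weight $r_{j,i}$, which allows one mask to be reused through all adaptive rounds.

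**Hardness.** Gupta et al. (2024) and Bruna & Han (2024) prove that posterior sampling is hard for adversarially chosen measurement operators. Our masks are random and independent of the prior. Xun & Price (2026) prove score-query lower bounds for unconditional sampling. Hiding a random codebook behind an oracle that errs only on atypical inputs is a familiar device in such bounds, and the high-noise estimate in Lemma B.2 is the soft-covering argument of Wyner (1975) and Han & Verdú (1993). We add the test from Blackwell's theorem, which makes the lower bound meet the algorithm. Our hard denoisers are not claimed to have small circuits.

## B Background Lemmas

### B.1 Posterior Concentration

**Lemma B.1.** *Suppose that Assumption 3.2(a) holds. Let $u\ge0$, $K=k+u$ and $\tau\ge\rho/\sqrt K$. Let $Y=X+\tau Z$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\Xi=\mathbb E[\|X-X'\|\mid X,Y]$ satisfies*
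$$\mathbb P(\Xi>10\tau\sqrt K)\le e^{-u}.$$

*Proof.* Partition $\mathcal M$ into at most $e^k$ cells $E_a\subset B(c_a,\rho)$. Let $f_a$ be the subprobability density of $Y$ on $\{X\in E_a\}$. Then
$$\mathbb P(X\in E_a,\ X'\in E_b)=\int\frac{f_af_b}{p_\tau}\le\int\min(f_a,f_b).$$
If $\|c_a-c_b\|\ge2\rho+s$, both cells are at distance at least $s/2$ from the hyperplane bisecting $c_a$ and $c_b$. Splitting the integral along this hyperplane bounds it by $(\mu(E_a)+\mu(E_b))e^{-s^2/(8\tau^2)}$. Summing over pairs gives
$$\mathbb P(\|X-X'\|\ge4\rho+s)\le2e^{k-s^2/(8\tau^2)}.$$
Put $s_0=\tau\sqrt{8K}$. By Jensen's inequality,
$$\mathbb E(\Xi-4\rho-s_0)_+\le\int_{s_0}^\infty2e^{k-s^2/(8\tau^2)}\,ds\le\frac{8\tau^2}{s_0}e^{-u}\le s_0e^{-u}.$$
Markov's inequality gives $\mathbb P(\Xi>4\rho+2s_0)\le e^{-u}$, and $4\rho+2s_0\le10\tau\sqrt K$. ∎

### B.2 Hiding a Codeword

All three lower bounds use one construction. Let $P$ be a product law on $[-1,1]^n$, each of whose factors is uniform on a finite $1/n$-separated set. Let $O$ be any randomized observation of $X\sim P$, and put
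$$\mathcal R_P=\mathbb E\|X-\mathbb E[X\mid O]\|^2.$$
Fix $\bar\tau>0$. Write $\bar Y=X+\bar\tau Z$ and
$$g(x,y)=\frac{\varphi_{\bar\tau}(y-x)}{(P*\varphi_{\bar\tau})(y)}.$$

**Lemma B.2.** *Let $n\ge16$, $N\ge2$ and $\beta\in[e^{-n},1]$. Suppose that the following hold for $X\sim P$ and some measurable set $T$.*

*(i) $\mathbb P(g(X,\bar Y)>N\beta^2)\le\beta$.*

*(ii) $\mathbb P((X,\bar Y)\notin T)\le\beta$.*

*(iii) $\mathbb P((X,\psi(O))\in T)\le\beta$ for every measurable map $\psi$.*

*Let $\mu$ be uniform on $N$ independent draws $c_1,\dots,c_N$ from $P$. There is a denoiser $\hat D$, determined by these draws, that is $\varepsilon$-accurate with $\varepsilon^2=20n^5\sqrt\beta$ except with probability $\sqrt\beta$. When $X\sim\mu$, every algorithm that sees $O$ and makes $Q$ queries has average risk at least $\mathcal R_P-8nQ\beta$.*

*Proof.* For $\tau<\bar\tau$ and an independent standard Gaussian $Z'$, define
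$$T_\tau=\Big\{(x,y):\ \mathbb P\big((x,\,y+\sqrt{\bar\tau^2-\tau^2}\,Z')\in T\big)\ge\tfrac12\Big\}.$$
The denoiser follows the first of these rules that applies.

1. If $\tau\le n^{-2}$, round $y$ coordinatewise to the support of $P$.
2. If $\tau\ge\bar\tau$, return the exact denoiser $D^P(y,\tau)$ of $P$.
3. Otherwise, average the codewords with $(c_a,y)\in T_\tau$, using weights proportional to $\varphi_\tau(y-c_a)$. Return $0$ if there are none.

**Accuracy of Rule 1.** Let $w=1/(16n^2\tau^2)$, so that $w\ge n^2/16\ge n$. Each coordinate is rounded incorrectly with probability at most $2e^{-2w}$. By Jensen's inequality and $e^{-w}\le1/w$,
$$\mathbb E\|\hat D-D\|^2\le\mathbb E\|\hat D-X\|^2\le8ne^{-2w}\le128n^3e^{-n}\tau^2\le\varepsilon^2\tau^2 .$$

**Accuracy of Rule 2.** With the convention $x_0=1$, let $F_i^\tau$ be the convolution of the signed measure $x_i\,(\mu-P)(dx)$ with $\varphi_\tau$, for $0\le i\le n$. For $i\ge1$,
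$$(D_i-D_i^P)\,p_\tau=F_i^\tau-D_i^PF_0^\tau.$$
Both denoisers take values in the cube, and further convolution does not increase $L^1$ norms. Hence, for all $\tau\ge\bar\tau$,
$$\mathbb E\|D^P-D\|^2\le2\sum_{i=1}^n\big(\|F_i^{\bar\tau}\|_1+\|F_0^{\bar\tau}\|_1\big).\tag{3}$$

The ratio $F_i^{\bar\tau}(y)/(P*\varphi_{\bar\tau})(y)$ is the centered average of the independent variables $c_{a,i}\,g(c_a,y)$. Split $g$ at $M=N\beta^2$. By (i), the part with $g>M$ contributes at most $2\beta$ to $\mathbb E\|F_i^{\bar\tau}\|_1$. For every $y$, the other part has variance at most $M/N$, because $\mathbb E\,g(c_a,y)=1$. It therefore contributes at most $\beta$. Averaged over codebooks, the right side of (3) is at most $12n\beta$.

**Accuracy of Rule 3.** At any $y$, the error $\|\hat D-D\|^2$ is at most $4n$ times the posterior mass of the rejected codewords. By Markov's inequality and the definition of $T_\tau$,
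$$\mathbb E\|\hat D-D\|^2\le4n\,\mathbb P_\mu\big((X,X+\tau Z)\notin T_\tau\big)\le8n\,\mathbb P_\mu\big((X,\bar Y)\notin T\big).\tag{4}$$
By (ii), the right side averages to at most $8n\beta$.

The right sides of (3) and (4) do not depend on $\tau$. Except with probability $\sqrt\beta$, their sum is at most $20n\sqrt\beta$. This is at most $\varepsilon^2\tau^2$ for all $\tau>n^{-2}$.

**The Risk Bound.** Write $X=c_J$ with $J$ uniform. Then $X\sim P$, and the other codewords are independent of $(X,O)$. Run the algorithm a second time, with the same observation and randomness, on the denoiser built without $c_J$. The two denoisers agree at $(y,\tau)$ unless Rule 3 applies and $(X,y)\in T_\tau$.

In the second run, each query is a function of $O$ and of randomness independent of $(X,O)$. Condition (iii) extends to such randomized maps. So each query satisfies
$$\mathbb P\big(\tau<\bar\tau,\ (X,y)\in T_\tau\big)\le2\,\mathbb P\big(\tau<\bar\tau,\ (X,\,y+\sqrt{\bar\tau^2-\tau^2}\,Z')\in T\big)\le2\beta .$$
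The two runs thus coincide except with probability $2Q\beta$.

The output of the second run also depends only on $O$ and independent randomness, so its risk is at least $\mathcal R_P$. We may assume that outputs lie in the cube, since clipping does not increase the loss. The loss is then at most $4n$, which proves the claim. ∎

Conditioning the codebook on an event of probability $1-\beta'$ lowers this risk bound by at most $4n\beta'$. We use this to discard bad codebooks.

### B.3 Two Estimates for Random Signs

Suppose that a block of $d$ coordinates is uniform on $\{\pm a\}^d$.

**Information.** The block's contribution to $\log g(X,\bar Y)$ is
$$G=\sum_i\big[X_i\bar Y_i/\bar\tau^2-\log\cosh(a\bar Y_i/\bar\tau^2)\big].$$
Put $b=da^2/(2\bar\tau^2)$. By symmetry, $\mathbb E[G\mid X]$ equals the mutual information of the block, which is at most $\frac d2\log(1+a^2/\bar\tau^2)\le b$. As a function of $Z$, the variable $G$ is Lipschitz with constant $2a\sqrt d/\bar\tau=\sqrt{8b}$. Gaussian concentration gives
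$$\mathbb P(G>b+u)\le e^{-u^2/(16b)}.\tag{5}$$

**The Sign Test.** Let $\bar q=2\Phi(a/\bar\tau)-1$, and suppose that $\bar q>q$. With $\operatorname{sgn}(0)=1$ and the sum taken over the block, set
$$T=\Big\{(x,y):\ \sum_i\operatorname{sgn}(x_i)\operatorname{sgn}(y_i)\ge d\,\frac{q+\bar q}{2}\Big\}.$$
For $y=\bar Y$, the summands are independent signs with mean $\bar q$.

Now let $y$ be a function of the masked observation, and replace each observed summand by $1$. Given the observation, the remaining summands are independent fair signs. The resulting upper bound therefore has the law of a sum of $d$ independent signs with mean $q$. By Hoeffding's inequality, (ii) and (iii) hold for masking whenever
$$\beta\ge e^{-d(\bar q-q)^2/8}.\tag{6}$$

## C Proof of Proposition 3.1

Condition on $X$. Define $r_{j,i}$ by (2) for every $i$, observed or not, and let $V_{j,i}=\sum_{l\le j}\theta_{l,i}^2$. These are functions of the path $(\xi_1,\xi_2,\dots)$ that do not involve $\Omega$. Moreover, $\theta_j$ and $V_{j,i}$ depend only on $\xi_1,\dots,\xi_{j-1}$.

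Call a prefix $(\xi_1,\dots,\xi_j)$ *admissible* if $r_{l,i}<1$ for all $l\le j$ and all $i$. The empty prefix is admissible because $q_i>0$.

**Domination on Admissible Prefixes.** The ideal density of a prefix is $\prod_i\Pi_i$, where
$$\Pi_i=\prod_{l\le j}\varphi(\xi_{l,i}-\theta_{l,i}).$$
Under IDG, the joint density of $\Omega$ and the prefix also has one factor per coordinate. For $i\notin\Omega$, the factor is
$$(1-q_i)\prod_{l\le j}\varphi(\xi_{l,i})=r_{j,i}\,\Pi_i .$$
For $i\in\Omega$, the unnormalized density at step $l$ equals $\varphi(\xi_{l,i}-\theta_{l,i})(1-r_{l,i})_+$. Its integral is at least the integral without the positive part, which is $1-r_{l-1,i}$. On an admissible prefix, the factor is therefore at most
$$q_i\,\Pi_i\prod_{l\le j}\frac{1-r_{l,i}}{1-r_{l-1,i}}=(1-r_{j,i})\,\Pi_i .$$
Summing over $\Omega$, the IDG density of an admissible prefix is at most $\prod_i\Pi_i$, its ideal density. Hence the total variation distance is at most the IDG probability that the full path is not admissible.

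**The Probability of Leaving.** A path that is not admissible lies in one of two events.

The first is that, for some $j$, the prefix of length $j-1$ is admissible and $j$ is the first step at which some $V_{j,i}$ exceeds $v_i$. For different $j$ these events are disjoint, and each is determined by an admissible prefix. By domination, their total IDG probability is at most $\mathbb P_{\rm ideal}(V_i>v_i\text{ for some }i\mid X)$.

The second is that $r_{j,i}\ge1$ and $V_{j,i}\le v_i$ for some $j$ and $i$. Observed coordinates keep $r_{j,i}<1$ almost surely, so we need only consider $i\notin\Omega$, for which $q_i<1$. Write
$$\log(r_{j,i}/r_{0,i})=M_j+\tfrac12V_{j,i},\qquad M_j=-\sum_{l\le j}\theta_{l,i}\,\xi_{l,i}.$$
Let $\Lambda=\log(n/\delta)\ge1$. Since $2\sqrt{v_i\Lambda}\le q_i<1$, we have $v_i\le\sqrt{v_i\Lambda}$. The event thus forces
$$M_j\ \ge\ \log\frac1{1-q_i}-\frac{v_i}2\ \ge\ \tfrac32\sqrt{v_i\Lambda}\ \ge\ \sqrt{2v_i\Lambda}.$$
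Given $X$ and $\Omega$, each $\xi_{l,i}$ is standard normal and independent of the past. Hence $\exp(\alpha M_j-\alpha^2V_{j,i}/2)$ is a nonnegative martingale with mean one. For $\alpha=\sqrt{2\Lambda/v_i}$, it reaches $e^\Lambda$ on the event. By Ville's maximal inequality, this has probability at most $\delta/n$.

Summing over $i$ and averaging over $X$ completes the proof. ∎

## D Proof of Theorem 3.3

Work with the ideal trajectory, and write $D_j=D(y_j,\tau_j)$. Apply Lemma B.1 at every level with $u=\log(L/\delta)$. Except with probability $\delta$, for all $j\le L$,
$$\|X-D_j\|\le10\tau_j\sqrt K,\qquad\|X-D_j\|_\infty\le11\kappa\tau_j\sqrt{K/n}.$$
Here we used $\|X-D_j\|\le\Xi$ and, by Assumption 3.2(b), $\|X-D_j\|_\infty\le\kappa(\Xi+\rho)/\sqrt n$.

By accuracy and Markov's inequality, except with a further probability $\delta$,
$$\sum_{j=1}^L\lambda_j\|\hat x_j-D_j\|^2\le L\varepsilon^2/\delta\le LK/n.$$

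The schedule has $h_1=\lambda_1\le K/n$ and $h_{j+1}=\lambda_j$ for $j\ge1$. On the two events above,
$$V_i\le\frac Kn+242\kappa^2\frac{K(L-1)}n+\frac{2LK}n\le v:=\frac{244\kappa^2KL}{n}.$$
Since $q\le1$, the hypothesis forces $L\le n$. Since $\tau_L=\rho/\sqrt K$, the same events give
$$\|\hat x_L-X\|\le10\rho+\rho\sqrt{L/n}\le11\rho.$$

Finally, $2\sqrt{244}<32$, so Proposition 3.1 applies with $v_i=v$. It bounds the total variation distance by $3\delta$. The failure probability of IDG is therefore at most $5\delta$. ∎

**Proof of Remark 3.4.** Run IDG in the measurement basis. In the original basis, the ideal errors $e_j=X-\hat x_j$ are independent of $S$, by rotation invariance. By Hoeffding's inequality, except with probability $\delta$, we have $\|HSe_j\|_\infty\le\kappa\|e_j\|/\sqrt n$ for all $0\le j<L$. The Euclidean bounds above then give $V_i\le v$. Apply Proposition 3.1 conditionally on $S$ and average. The total variation distance is at most $4\delta$, and the ideal trajectory fails with probability at most $2\delta$. ∎

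## E Proof of Proposition 4.1

Let $P$ be uniform on $\{\pm1\}^d\times\{0\}^{n-d}$, and let $N=\lfloor e^k\rfloor$. Choose $\bar\tau$ so that $d/(2\bar\tau^2)=(1-\eta)k$. By (5),
$$\mathbb P\big(\log g(X,\bar Y)>(1-\eta/2)k\big)\le e^{-\eta^2k/64}.$$
Since $k\ll d$, we have $\bar\tau\to\infty$, and so
$$\bar q=2\Phi(1/\bar\tau)-1=(1+o(1))\sqrt{1-\eta}\,\sqrt{4k/(\pi d)}.$$
Because $\sqrt{1-\eta}>1-\eta$, it follows that $\bar q>q$ and that $d(\bar q-q)^2$ is at least a positive constant times $k$. By (6), Lemma B.2 applies with $\beta=e^{-c'k}$ for some $c'=c'(\eta)>0$. Here $\mathcal R_P=(1-q)d$.

By Hoeffding's inequality, all pairs of codewords differ in at least $d/4$ places, except with probability $e^{2k-d/8}$. Condition on this event and on accuracy. Since $\log n\ll k$, all powers of $n$ are absorbed by taking $c$ small enough. This proves parts 1 and 2.

For part 3, a given codeword $x\ne X$ agrees with $X$ on $\Omega$ with probability at most $e^{-qd/4}\le e^{-2k}$. Except with probability $e^{-k}$, no codeword does. Query $D$ at the zero-filled observation $y$, with $\tau^2=1/k$. All codewords have the same norm, and $\langle y,X-x\rangle\ge2$ for $x\neq X$. The posterior mass outside $X$ is thus at most $Ne^{-2k}\le e^{-k}$, so rounding $D(y,\tau)$ returns $X$. ∎

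## F Proof of Theorem 4.2

**Upper Bound.** Define $\tau$ by $2\Phi(1/\tau)-1=q$. Then $\tau^2\le2/(\pi q^2)$. The function
$$m(y)=\min_{|a|\le1}\varphi_\tau(y-a)=\varphi_\tau(|y|+1)$$
has integral $1-q$. Draw $y_i$ from the density $m/(1-q)$ if $i\notin\Omega$, and from $(\varphi_\tau(\cdot-X_i)-m)/q$ if $i\in\Omega$. Averaging over the mask, $y\sim\mathcal N(X,\tau^2I)$ exactly, given $X$.

Let $\mathrm{mmse}(\lambda)$ be the risk of $D$ at level $\lambda^{-1/2}$. Guo, Shamai & Verdú (2005) prove that
$$I(X;X+\tau Z)=\frac12\int_0^{1/\tau^2}\mathrm{mmse}(\lambda)\,d\lambda.$$
The integrand is nonincreasing and the left side is at most $k$, so $\mathrm{mmse}(1/\tau^2)\le2k\tau^2$. By orthogonality,
$$\mathbb E\|\hat D(y,\tau)-X\|^2\le(2k+\varepsilon^2)\tau^2\le\frac{4k+2\varepsilon^2}{\pi q^2}.$$
If this exceeds $n$, output zero instead.

This noise level is the smallest that masking can simulate. The masked observations of $+1$ and $-1$ are at total variation distance $q$, and no randomized map increases that distance.

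**Lower Bound.** Fix $\eta\in(0,1)$ and take
$$d=\min\big\{n,\ \lfloor(1-\eta)^2\,4k/(\pi q^2)\rfloor\big\}.$$
Then $k\ll d$, and Proposition 4.1 applies. For large $n$, we have $Q\le e^{ck}$ and $\varepsilon\ge e^{-ck}$. Hence $\mathcal R\ge(1-q)d-o(1)$. Let $n\to\infty$ and then $\eta\to0$.

**Known Prior.** Output any atom that agrees with the observation. The probability that it differs from $X$ in at least $s$ coordinates is at most $\min\{1,e^{k-qs}\}$. Integrating over $s$, the expected number of wrong coordinates is at most $(k+1)/q$. Each contributes at most $4$ to the loss. ∎

## G Proof of Proposition 4.3

Let $k=\sqrt n$, $N=\lfloor e^k\rfloor$, $s=\lceil n^{1/4}\rceil$ and $\bar\tau^2=n^{-1/6}$. Under $P$, the first $s$ coordinates are uniform on $\{\pm1\}$, and the others are uniform on $\{\pm n^{-1/3}\}$.

The first block contributes at most $s\log2=o(k)$ to $\log g$. For the second block, (5) holds with $b\le k/2$. Hence $\log g\le3k/4$ except with probability exponentially small in $k$.

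Apply the sign test to the first block. There $\bar q\to1$, while $q<1$ is fixed. By (6), Lemma B.2 applies with $\beta=e^{-c's}$ for some $c'>0$. Condition on accuracy. Since $\mathcal R_P$ is the risk of zero filling, the claim about algorithms follows.

It remains to check the RIP. Apply Hoeffding's inequality with deviation $n^{4/5}$, and take a union bound over at most $e^{2k}$ pairs. With probability $1-o(1)$, every pair of codewords differs in $(1/2+o(1))n$ coordinates of the second block, of which $(q/2+o(1))n$ are observed. The first block contributes $O(n^{1/4})$ to either side of the stated identity. Both sides therefore equal $(2+o(1))n^{1/3}$. ∎

## H Proof of Theorem 5.1

**Achievability.** Further noise can always be added, so $W$ simulates every $\tau>\tau_W$. Apply the simulation to each coordinate and query $\hat D$ once. This proves the first claim.

If $R<I(\tau_W)$, choose $\tau>\tau_W$ with $R<I(\tau)$. By Shannon's random coding theorem, some decoder recovers $X$ from $Y=X+\tau Z$ with error probability $o(1)$. A posterior sample $X'$ has the same joint law with $Y$ as $X$ does, so $\mathbb P(X'\ne X)=o(1)$. Thus $\|D(Y,\tau)-X\|_\infty\to0$ in probability. The same holds for an $o(1)$-accurate $\hat D$, and rounding to $\mathcal A^n$ recovers $X$.

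**Converse.** Choose a finite $\bar\tau<\tau_W$ with $I(\bar\tau)<R$. Let $P$ be uniform on $\mathcal A^n$, and let $N=\lfloor e^{nR}\rfloor$. Then $\log g(X,\bar Y)$ is a sum of $n$ i.i.d. variables with mean $I(\bar\tau)$, each at most $\log|\mathcal A|$. Chernoff's bound gives (i) with $\beta=e^{-c'n}$ for some $c'>0$.

We use Blackwell's theorem (1953) in the following form. Let $V$ and $W$ be channels from a finite set to standard Borel spaces. If no randomized map turns $W$ into $V$, then some decision problem with finitely many actions has a strictly larger Bayes utility under $V$ than under $W$, for the uniform prior.

Take $V$ to be Gaussian noise of level $\bar\tau$. We obtain a finite action set $\mathcal B$, a utility $U:\mathcal A\times\mathcal B\to[0,1]$ and a rule $b:\mathbb R\to\mathcal B$ such that
$$u_1:=\mathbb E\,U\big(A,b(A+\bar\tau Z_1)\big)\ >\ u_0:=\mathbb E\,\omega(W(A)),$$
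where
$$\omega(o)=\max_{b'\in\mathcal B}\mathbb E[U(A,b')\mid W(A)=o].$$
Put $\gamma=(u_1-u_0)/3$ and
$$T=\Big\{(x,y):\ \sum_iU(x_i,b(y_i))\ge n(u_1-\gamma)\Big\}.$$
Hoeffding's inequality gives (ii) with error $e^{-2\gamma^2n}$.

For (iii), let $y=\psi(O)$. Given $O$, the coordinates of $X$ are independent, and the $i$th summand has conditional mean at most $\omega(O_i)$. Except with probability $e^{-2\gamma^2n}$, the sum is therefore less than $\sum_i\omega(O_i)+\gamma n$. Except with the same probability, $\sum_i\omega(O_i)<n(u_0+\gamma)$. Since $u_0+2\gamma=u_1-\gamma$, condition (iii) holds with error $2e^{-2\gamma^2n}$.

After decreasing $c'$ if necessary, Lemma B.2 applies with $\mathcal R_P=n\,\mathbb E\operatorname{Var}(A\mid W(A))$. Taking $c=c'/5$ completes the proof. ∎
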